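# Ranking - optimal risk bounds for bounded convex families

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ranking rules from a convex family of dimension $V$, uniformly bounded by $B$, are considered. It is known that the minimizer of a strongly convex empirical risk has excess risk at most $D(\ln n+x)/n$ with probability $1-Ce^{-x}$. For the logistic loss $D$ is exponential in $B$. In this paper another estimator is studied under weaker assumptions. For the logistic loss its excess risk is at most of the order $[V\ln(e+B)+x+xV\ln(1+B/V)]/n$, so $\ln n$ disappears and the dependence on $B$ becomes logarithmic. The two logarithms may be truncated at $\ln(en/V)$ and $\ln(n/x)$, respectively, and then the bound is optimal in all four parameters up to a universal constant. In particular, the product of the dimension and the confidence parameter cannot be avoided.

**Keywords**—convex loss function, excess risk, logistic loss, minimax rate, mixability, aggregation

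## I. Introduction

Ordering two objects by their observed features is a basic task in credit scoring, quality control and information retrieval. Since the number of wrongly ordered pairs is hard to minimize, algorithms work with a convex loss. One then asks how far the risk of the resulting rule is from the smallest risk in a given family.

Bounds of the order $1/\sqrt n$ for convex risks were obtained in [1]. Rejchel [2, Theorem 12] considered convex, euclidean families bounded by $B$ and losses with a quadratic modulus of convexity. He proved that, with probability at least $1-Ce^{-x}$, the empirical risk minimizer has excess risk at most $D(\ln n+x)/n$. Larger families were treated in [3], [4]. The constant $D$ involves the ratio of the squared Lipschitz constant of the loss to its curvature. For the logistic loss this ratio is of the order $e^B$, so the bound is void once $B$ exceeds $\ln n$.

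More can be deduced from the classification theory by splitting the sample into disjoint pairs. The factor $\ln n$ is removed in [5], but $e^B$ remains. In classification, no procedure with values in the family has a rate $\mathrm{poly}(B)/n$ [6]. Procedures that leave the family attain $V\ln(Bn)/n$ [7], $V\ln n/n$ [8] and, on euclidean balls, $(V+B^2)/n$ [9], all in expectation. The high-probability bounds of [10], [11] contain further logarithms. None of these results is both free of $\ln n$ and logarithmic in $B$.

The aim of this paper is to find the right bound. Put

$$R(b)=\frac1n\left[V+x+V\min\Big\{\ln(1+b),\,\ln\frac nV\Big\}+x\min\Big\{V\ln\Big(1+\frac bV\Big),\,\ln\frac nx\Big\}\right].\tag{1}$$

For every convex, $\eta$-mixable and $L$-Lipschitz loss, an estimator is constructed whose excess risk is at most $CR(\eta LB)/\eta$ with probability $1-e^{-x}$. This covers all families and losses of [2, Theorem 12]. For the logistic loss $\eta=L=1$, and a matching lower bound is proved for all estimators. The new estimator is not the empirical risk minimizer and need not belong to the family. No claim about its computational cost is made.

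Two features of (1) have earlier counterparts. A logarithmic dependence on $B$ is necessary in sequential prediction [7]. Products of $x$ and a complexity term occur in well-specified density estimation [12], [13], where they are caused by regions that the sample misses. The same effect appears here, but the upper bound does not assume that the model is correct.

Section II contains the framework. The family is cut into cells on which the loss varies little: Section III deals with one cell, and Section IV with the choice between cells. Hard distributions are built in Section V. The main theorems and examples are given in Section VI.

## II. Problem of ranking

Let $(X,Y)$, $(X',Y')$ and the sample $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent and identically distributed in $\mathcal X\times\mathbb R$. For a convex loss $\psi:\mathbb R\to[0,\infty)$, the risk of a measurable rule $f:\mathcal X\times\mathcal X\to\mathbb R$ is

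$$A(f)=\mathbf E\,\psi[\mathrm{sgn}(Y-Y')f(X,X')],\qquad \mathrm{sgn}(0)=0.$$

Replacing $f(u,u')$ by $[f(u,u')-f(u',u)]/2$ does not increase the risk, so every estimator may be made antisymmetric.

The family $\mathcal F$ is convex, its affine hull has dimension at most $V\ge1$, and its elements take values in $I=[-B,B]$. The case $B=\infty$, $I=\mathbb R$ is allowed. One writes $\mathcal F=\{f_\theta:\theta\in\Theta\}$, where $\theta\mapsto f_\theta$ is affine and injective, and $\Theta$ is a convex set with nonempty interior in a space of dimension at most $V$. For $B<\infty$, let $L>0$ be a Lipschitz constant of $\psi$ on $I$. The letters $C,c$ denote positive universal constants.

The only other assumption is Vovk's condition [14].

**Definition 1:** The loss $\psi$ is $\eta$-mixable on $I$ if for every probability measure $\nu$ on $I$ there is $t\in I$ such that

$$e^{-\eta\psi(st)}\ge\int e^{-\eta\psi(sv)}\,\nu(dv)\qquad\text{for } s=\pm1.$$

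The logistic loss $\psi(t)=\ln(1+e^{-t})$ is $1$-mixable on every $I$, because $e^{-\psi(t)}+e^{-\psi(-t)}=1$. The next lemma shows that the setting of [2] is included.

**Lemma 2:** (a) Let $\mathcal F$ be convex and euclidean, that is, let its $L^2(Q)$ covering numbers be at most $A_0\varepsilon^{-V}$ for all probability measures $Q$ and $0<\varepsilon\le1$. Then its dimension is at most $V$.

(b) Let $B<\infty$, $\kappa>0$ and $\frac{\psi(t)+\psi(v)}2-\psi(\frac{t+v}2)\ge\kappa(t-v)^2$ on $I$. Then $\psi$ is $\eta$-mixable with $\eta=\kappa/L^2$, and $\eta LB\le1/4$.

*Proof:* (a) If the dimension is at least $k$, then evaluation at some $k$ pairs maps $\mathcal F$ onto a convex subset of $\mathbb R^k$ with nonempty interior. For $Q$ uniform on these pairs, the covering numbers grow at least as $\varepsilon^{-k}$. Hence $k\le V$.

(b) Taking $t=-v=B$ gives $4\kappa B^2\le LB$, so $\eta LB\le1/4$. Let $t$ and $\sigma^2$ be the mean and the variance of $v\sim\nu$, and let $\Delta=\psi(sv)-\psi(st)$. The function $\psi(v)-4\kappa v^2$ is convex on $I$, so $\mathbf E\Delta\ge4\kappa\sigma^2$. Since $|\eta\Delta|\le1$,

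$$\mathbf Ee^{-\eta\Delta}\le1-4\eta\kappa\sigma^2+\eta^2L^2\sigma^2\le1.\qquad\blacksquare$$

Until the end of Section IV the loss is replaced by $\eta(\psi-\inf_I\psi)$. Thus $\eta=1$ and $\inf_I\psi=0$. The triples

$$O_i=(X_{2i-1},X_{2i},\mathrm{sgn}(Y_{2i-1}-Y_{2i}))$$

are independent and are called observations. The expectation with respect to a new observation is denoted by $P$. For $o=(u,u',s)$ put $\ell_f(o)=\psi(sf(u,u'))$ and $p_f=e^{-\ell_f}$.

**Definition 3:** A forecast is a mixture $p$ of functions $p_g$, where the rules $g$ take values in $I$. Its risk is $A(p)=-P\ln p$.

Every forecast satisfies $0<p\le1$ and yields a rule with no greater risk. Indeed, at $(u,u')$ take the point closest to zero in the closed interval

$$\{t\in I:\ \psi(st)\le-\ln p(u,u',s),\ s=\pm1\},$$

which is nonempty by Definition 1. For $s=0$ both losses equal $\psi(0)$. It is therefore enough to construct forecasts.

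Definition 1 with $\nu$ uniform on $\{v,-v\}$, together with convexity, gives $\psi(0)\le\psi(v)+\ln2$. Hence the forecast of the zero rule satisfies

$$p_0=e^{-\psi(0)}\ge1/2.\tag{2}$$

The variational formula on a finite set will be used:

$$\ln\mathbf E_\pi e^{h}=\max_\mu\,[\mathbf E_\mu h-\mathrm{KL}(\mu,\pi)].\tag{3}$$

## III. Local term

First a general tool for combining forecasts is prepared. For $K\ge1$ and $r>0$ let

$$G_K(r)=4K\left[1-\Big(\frac{3+r}4\Big)^{-1/K}\right].$$

This function is bounded in $r$ and nondecreasing in both $r$ and $K$. It serves as a logarithm truncated at a level of the order $K$.

**Lemma 4:** If $\ln r\le3$, then $\ln r\le G_1(r)$. For all $r>0$ and $K\ge1$,

$$\min\{\ln r,K\}\le\tfrac12[G_1(r)+G_{4K}(r)]\le G_{4K}(r).\tag{4}$$

*Proof:* Let $s=\ln r$. The derivative of $G_1(e^s)-s$ equals $16r/(3+r)^2-1$, which is positive exactly for $1<r<9$. This function vanishes at $s=0$ and is positive at $s=3$, which gives the first claim.

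By monotonicity, it remains to check (4) for $3<s\le K$. The function $y(s)=\ln[(3+e^s)/4]$ is convex, $y(0)=0$ and $y(3)>1.75$. So $0.58s\le y\le s\le K$, and

$$G_{4K}(r)\ge4y\Big(1-\frac y{8K}\Big)\ge3.5y\ge2s.$$

Moreover, $G_1(r)\ge0$. ■

Let $(q_w)$ be a finite family of forecasts with a prior $\pi=\pi_1$. Given $N$ new observations, define

$$\bar p_t=\sum_w\pi_t(w)q_w,\qquad \pi_{t+1}(w)=\pi_t(w)\,\frac{3+(q_w/\bar p_t)(O_t)}4,\qquad \hat p=\frac1N\sum_{t=1}^N\bar p_t.\tag{5}$$

This is the Soft-Bayes rule of [15]. Shrinking the experts towards the current prediction in order to obtain deviation bounds is an idea from [11]. The point of the next lemma is that $K$ multiplies only $x$.

**Lemma 5:** For a fixed distribution $\mu$, $K\ge1$ and $x>0$, with probability at least $1-e^{-x}$

$$\mathbf E_{w\sim\mu}\,PG_K(q_w/\hat p)\le\frac4N\,[\mathrm{KL}(\mu,\pi)+Kx].$$

*Proof:* Let $y_{t,w}=\ln[(3+(q_w/\bar p_t)(O_t))/4]$. Each $\pi_t$ is a probability measure, so

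$$\mathbf E_\mu\sum_ty_{t,w}=\mathrm{KL}(\mu,\pi)-\mathrm{KL}(\mu,\pi_{N+1})\le\mathrm{KL}(\mu,\pi).\tag{6}$$

Given the past, the mean of $e^{-y_{t,w}/K}$ is $1-PG_K(q_w/\bar p_t)/(4K)$. Therefore

$$\mathbf E_\mu\exp\Big(\frac1K\sum_t\big[\tfrac14PG_K(q_w/\bar p_t)-y_{t,w}\big]\Big)$$

has expectation at most one. The inequalities of Markov and Jensen, together with (6), bound $\sum_t\mathbf E_\mu PG_K(q_w/\bar p_t)$ by $4[\mathrm{KL}(\mu,\pi)+Kx]$ with the required probability. Finally, $G_K(q/p)$ is convex in $p$, because $[4p/(3p+q)]^{1/K}$ is concave. ■

In the rest of this section $\mathcal F$ is a *cell*. This means that $B<\infty$ and $|\ell_f-\ell_g|\le1$ for all $f,g\in\mathcal F$. For $J\subset\{1,\ldots,N\}$ let $\rho_J$ be the distribution on $\Theta$ with density proportional to $e^{-\Phi_J}$, where

$$\Phi_J(\theta)=\frac13\sum_{i\in J}\ell_{f_\theta}(O_i),\qquad\text{and let}\qquad p_J=\int p_{f_\theta}\,\rho_J(d\theta).$$

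The following lemma joins the leave-one-out argument for Gibbs estimators [16], [17] with a known property of log-concave densities [18].

**Lemma 6:** For every $J$ and $f\in\mathcal F$,

$$\sum_{i\in J}\ln\frac{p_{J\setminus\{i\}}(O_i)}{p_f(O_i)}\ge-3V.$$

*Proof:* Expectations are taken under $\rho_J$. Put $\ell_i=\ell_{f_\theta}(O_i)$ and $\xi=\ell_i-\mathbf E\ell_i$, so $|\xi|\le1$. Taylor's formula gives $\mathbf Ee^{\xi/3}\le1+\mathbf E\xi^2/10\le\mathbf Ee^{-2\xi/3}$. Hence

$$p_{J\setminus\{i\}}(O_i)=\frac{\mathbf Ee^{-2\ell_i/3}}{\mathbf Ee^{\ell_i/3}}\ge e^{-\mathbf E\ell_i}.$$

Let $f=f_{\theta_0}$ and $0<t<1$. The map $\theta\mapsto(1-t)\theta+t\theta_0$ sends $\Theta$ into itself. A change of variables and the convexity of $\Phi_J$ give

$$1\ge(1-t)^V\,\mathbf Ee^{t[\Phi_J-\Phi_J(\theta_0)]}.$$

Jensen's inequality and $t\to0$ yield $\mathbf E\Phi_J\le\Phi_J(\theta_0)+V$, which finishes the proof. ■

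### A. To pass from leave-one-out to risk

Leave-one-out bounds have been turned into deviation bounds by martingale methods [19], [20]. A different argument is used here. It tilts a random subsample by weights of the empirical likelihood type [21], and it gains a variance term from midpoints, as in aggregation theory [22].

Let $\pi$ be the law of $w=(J,J')$, where each index enters $J$ and $J'$ with probability $\alpha=1/20$, all choices being independent. Put $q_w=(p_J+p_{J'})/2$.

**Lemma 7:** Fix $f\in\mathcal F$ and $x>0$, and let $e_w=A(q_w)-A(f)$. With probability at least $1-e^{-x}$

$$\mathbf E_\pi\exp(-Ne_w/10)\ge\exp[-3(6V+x)].$$

*Proof:* Put $\lambda=1/10$, $h_w=\ln(q_w/p_f)\in[-1,1]$ and $N_w=N-|J\cup J'|$. For fixed $w$, the observations outside $J\cup J'$ are independent of $q_w$, and $Ph_w=-e_w$. So the product

$$\prod_{i\notin J\cup J'}[1+\lambda h_w(O_i)]\,e^{\lambda e_w}$$

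has mean at most one. By Markov's inequality and (3), with probability at least $1-e^{-x}$, simultaneously for all $\mu$,

$$\lambda\mathbf E_\mu[N_we_w]+\mathbf E_\mu\sum_{i\notin J\cup J'}\ln[1+\lambda h_w(O_i)]\le\mathrm{KL}(\mu,\pi)+x.\tag{7}$$

Fix a sample for which (7) holds. Let $\mu$ be defined as $\pi$, but with inclusion probabilities $a_1,\ldots,a_N\in[0,1/2]$. Given $i\notin J\cup J'$, the variables $s=\ln(p_J/p_f)(O_i)$ and $s'=\ln(p_{J'}/p_f)(O_i)$ are independent, with a common mean $m_i\in[-1,1]$ and variance $v_i$. Averaging Lemma 6 over $J$ gives

$$\sum_ia_im_i\ge-3V.\tag{8}$$

Since $|s-s'|\le1$,

$$h_w(O_i)=\frac{s+s'}2+\ln\cosh\frac{s-s'}2\ge\frac{s+s'}2+\frac{(s-s')^2}9.$$

Also, $h_w(O_i)$ lies between $s$ and $s'$. Thus $h_w(O_i)-m_i$ has conditional mean at least $2v_i/9$ and second moment at most $2v_i$. Apply the inequality

$$\ln y\ge\ln y_0+\frac{y-y_0}{y_0}-\frac{(y-y_0)^2}{yy_0}$$

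to $y=1+\lambda h_w(O_i)\ge0.9$ and $y_0=1+\lambda m_i$. It shows that the conditional mean of $\ln y$ is at least $\ln y_0$. So the second term in (7) is at least

$$S=\sum_i(1-a_i)^2\ln(1+\lambda m_i).$$

Now the $a_i$ are chosen. Put $\chi(a)=a/(1-a)^2$ and $k_i=1/(1+\lambda m_i)\le10/9$. Each $m_i$ is a polynomial in $(a_j)_{j\ne i}$. By Brouwer's theorem, the system

$$a_i=\chi^{-1}(k_i\,\chi(\alpha)),\qquad i=1,\ldots,N,$$

has a solution. As $\chi'\ge1$, it satisfies $a_i<0.0616$ and $|a_i-\alpha|\le\chi(\alpha)|k_i-1|$. With $T=\sum_i(k_i-1)^2$,

$$\mathrm{KL}(\mu,\pi)\le2\sum_i\frac{(a_i-\alpha)^2}{\alpha(1-\alpha)}\le0.13\,T.$$

On the other hand,

$$\ln(1+\lambda m_i)=\lambda k_im_i+(k_i-1-\ln k_i)\ge\lambda k_im_i+0.4(k_i-1)^2,$$

and $(1-a_i)^2k_i=a_i/\chi(\alpha)$. By (8), $S\ge-6V+T/3\ge-6V+2\mathrm{KL}(\mu,\pi)$. Put $D=6V+x$. Then (7) gives $\lambda\mathbf E_\mu[N_we_w]+\mathrm{KL}(\mu,\pi)\le D$, and by (3)

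$$\mathbf E_\pi\exp(-\lambda N_we_w)\ge e^{-D}.$$

It remains to replace $N_w$ by $N$. Let $W=\exp(-\lambda Ne_w)$. If $N<3D$, then $W\ge e^{-3D}$, because $e_w\le1$. Otherwise

$$\pi(N_w<N/2)\le2^N(2\alpha)^{N/2}\le e^{-D}/2.$$

Since $W^{N_w/N}\le W+\sqrt W+\mathbb I[N_w<N/2]$, one gets $\mathbf E_\pi W+\sqrt{\mathbf E_\pi W}\ge e^{-D}/2$. Hence $\mathbf E_\pi W\ge e^{-2D}/16\ge e^{-3D}$. ■

**Theorem 8:** Let $\mathcal F$ be a cell. From $2N$ observations one can construct a mixture $q$ of the functions $p_g$, $g\in\mathcal F$, with the following property. For each $f\in\mathcal F$ and $x>0$, with probability at least $1-2e^{-x}$

$$A(q)\le A(f)+180\,\frac{V+x}N.$$

*Proof:* Build $(q_w)$ from the first $N$ observations, and let $q$ be the output of (5) on the others. Since $q_w/q\le e$, Lemmas 4 and 5 with $K=1$ give

$$A(q)-A(f)\le\mathbf E_\mu e_w+\frac{10}N\mathrm{KL}(\mu,\pi)+\frac{4x}N.$$

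Take $\mu(w)$ proportional to $\pi(w)e^{-Ne_w/10}$, which depends only on the first half of the data. The first two terms then sum to $-\frac{10}N\ln\mathbf E_\pi e^{-Ne_w/10}$, and Lemma 7 applies. ■

## IV. Global term

Forecasts from different cells may have very large ratios, while Lemma 5 controls only a truncated logarithm. To bound the remaining part, $\hat p$ is mixed with a few other forecasts. Their weights are inversely proportional to their estimated disadvantage, which keeps the price of mixing small.

**Theorem 9:** Let $q_1,\ldots,q_M$ be forecasts and $x\ge1$. In each of the following cases a forecast $\tilde p$ can be constructed from $2N$ observations so that the bound holds with probability at least $1-3e^{-x}$.

(a) For a given $0<\delta\le1/2$,

$$A(\tilde p)\le\min_wA(q_w)+\frac{4\ln M+16x\ln(2/\delta)}N+2\delta.$$

(b) If the forecasts are divided into $m$ groups and $|\ln(q_w/q_v)|\le a$ within each group, then

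$$A(\tilde p)\le\min_wA(q_w)+C\,\frac{\ln M+x(1+a+\ln m)}N.$$

*Proof:* Let $\hat p$ be given by (5) with the uniform prior and the first $N$ observations. Put $r_w=q_w/\hat p$, and let $*$ be the index of a forecast with the smallest risk.

(a) Take $\tilde p=(1-\delta)\hat p+\delta p_0$. By (2),

$$\ln(q_*/\tilde p)\le\min\{\ln r_*,\ln(2/\delta)\}+2\delta.$$

Now use (4) and Lemma 5 with $\mu$ concentrated at $*$.

(b) Put $K=4+a+\ln m$ and $\varepsilon=(\ln M+xK)/N$. For each integer $j\ge1$ apply Lemma 5 with $4jK$ and $x+j$ in place of $K$ and $x$. With probability at least $1-e^{-x}$,

$$PG_{4jK}(r_*)\le32j^2\varepsilon\qquad\text{for all } j\ge1.\tag{9}$$

Let $g(r)=8(r-1)/(7+r)$. One checks that $[1+g(r)/8]^{-1}=1-G_1(r)/8$. From the other $N$ observations compute

$$\Delta_w=-\frac8N\sum_i\ln\Big[1+\frac{g(r_w(O_i))}8\Big].$$

Given $\hat p$,

$$\mathbf Ee^{-N\Delta_w/8}\le e^{NPg(r_w)/8},\qquad\mathbf Ee^{N\Delta_w/8}\le e^{-NPG_1(r_w)/8}.$$

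By Markov's inequality and the union bound, with probability at least $1-2e^{-x}$,

$$-Pg(r_w)\le\Delta_w+8\varepsilon\ \text{ for all } w,\qquad PG_1(r_*)\le8\varepsilon-\Delta_*.\tag{10}$$

In the $l$-th group choose the index $w_l$ with the smallest $\Delta_w$. Define

$$\beta_l=\frac{\varepsilon}{m\max\{\varepsilon,\Delta_{w_l}\}},\qquad\tilde p=\hat p+\frac18\sum_{l=1}^m\beta_l(q_{w_l}-\hat p).$$

Here $\sum_l\beta_l\le1$. The concavity of the logarithm and $\ln y\ge1-1/y$ give

$$\ln(\tilde p/\hat p)\ge Z:=\frac18\sum_l\beta_l\,g(r_{w_l}).$$

Clearly $Z\le1$, and $-PZ\le9\varepsilon/8$ by (10).

Let $z=\max\{1,\Delta_*/\varepsilon\}$. The group containing $*$ has $\beta_l\ge1/(mz)$, so $\tilde p\ge e^{-a}q_*/(8mz)$. The two lower bounds for $\tilde p$ imply

$$\ln(q_*/\tilde p)\le\min\{\ln r_*,\,K+\ln z\}-Z.$$

Moreover, $PG_1(r_*)\le(33-z)\varepsilon$. This follows from (10) if $z>1$, and from (9) with $j=1$ if $z=1$. Take $j=\lceil1+\ln z\rceil$, so that $K+\ln z\le jK$. By (4) and (9),

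$$A(\tilde p)\le A(q_*)+\varepsilon\Big[16(2+\ln z)^2+\frac{33-z}2+\frac98\Big].$$

The expression in brackets is bounded from above on $z\ge1$. ■

When $B$ is very large there are too many cells, and a list built from the data is used instead. The argument is known from scenario optimization [23] and sample compression [24].

**Lemma 10:** Let $B\le\infty$, $N\ge2V$ and $0<\varepsilon\le1/2$. From $N$ observations one can construct a list of at most $[2eN/(V\varepsilon^2)]^V$ forecasts with the following property. For each $f\in\mathcal F$ and $x>0$, with probability at least $1-e^{-x}$ the list contains $q$ with

$$A(q)\le A(f)+3\varepsilon+\frac{4(2V+x)}N\ln\frac2\varepsilon.$$

*Proof:* Replace $\Theta$ by its closure. Consider the closed convex constraints $\ell_{f_\theta}(O_i)\le j\varepsilon$, where $i\le N$ and $j=0,\ldots,\lceil\ln(2/\varepsilon)/\varepsilon\rceil$. There are at most $2N/\varepsilon^2$ of them. The solution of a feasible system is its point of the smallest euclidean norm in $\Theta$. The list consists of the forecasts $(1-\varepsilon)p_{f_\theta}+\varepsilon p_0$, where $\theta$ is the solution of at most $V$ constraints. Its size is as stated.

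Let $\tau(o)=\varepsilon\lceil\ell_f(o)/\varepsilon\rceil$ if $\ell_f(o)\le\ln(2/\varepsilon)$, and $\tau(o)=\infty$ otherwise. Let $\theta^\circ$ be the solution of the feasible system $\ell_{f_\theta}(O_i)\le\tau(O_i)$, $i\le N$. Apply Helly's theorem to these constraints and the set $\{\theta\in\Theta:|\theta|<|\theta^\circ|\}$. It shows that at most $V$ of the constraints already have the solution $\theta^\circ$. So the corresponding forecast $q$ is in the list.

Split the indices into $2V$ fixed blocks of size at least $N/(4V)$. Then $\theta^\circ$ is the solution for some $V$ blocks, and it satisfies the remaining constraints, of which there are at least $N/4$. A union bound over the at most $4^V$ choices of blocks gives

$$P(\ell_{f_{\theta^\circ}}>\tau)\le4(2V+x)/N$$

with probability at least $1-e^{-x}$. Finally, $-\ln q\le\ln(2/\varepsilon)$ everywhere, and $-\ln q\le\ell_f+3\varepsilon$ wherever $\ell_{f_{\theta^\circ}}\le\tau$. ■

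## V. Hard distributions

In this section $\psi(t)=\ln(1+e^{-t})$ and $1\le B<\infty$. A *linear family* consists of rules $\theta^T(u-u')$, bounded by $B$, where $\mathcal X\subset\mathbb R^V$ and $\theta$ runs over a convex set. In both constructions $\mathcal X$ is the set of points used, and $\Theta$ is the convex hull of the parameters used. The distribution of $(X,Y)$ is drawn at random from a finite set, and probabilities include this choice. The estimator $\hat f$ is antisymmetric and may use the whole sample.

**Lemma 11:** Let $k\le V$ and $0<k\delta\le1/8$. There are a linear family and a random distribution such that for every $\hat f$

$$A(\hat f)-\inf_{\mathcal F}A\ge\frac\delta{20}\sum_{j=1}^k\mathbb I[E_j]$$

for some events $E_j$, each of probability at least $e^{-2n\delta}/4$.

*Proof:* Let $s=\sqrt{k\delta}$, and draw $\theta$ uniformly from $\{-s,s\}^k$. Put $(X,Y)=(0,0)$ with probability $1/2$. Otherwise $X$ is uniform on the basis vectors $e_1,\ldots,e_k$, and given $X=e_j$ the label is $1$ or $-1$ with odds $e^{\theta_j}$. Given the features $u,u'$ and the absence of a tie, the odds of $Y>Y'$ are $e^{\theta^T(u-u')}$. So the rule with parameter $\theta$ minimizes the conditional risk at every pair.

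Let $E_j=\{\theta_j\hat f(e_j,0)\le0\}$. The pairs $(e_j,0)$ and $(0,e_j)$ have total probability $1/(2k)$. On $E_j$, Pinsker's inequality bounds their conditional excess risk from below by $\frac12\tanh^2(s/2)\ge s^2/10$.

Changing the sign of $\theta_j$ gives two laws of the sample with Kullback-Leibler divergence $\mathrm{KL}=ns\tanh(s/2)/(2k)\le n\delta/4$. Any test between two laws has average error at least $e^{-\mathrm{KL}}/4$ [25, Lemma 2.6]. This bounds the probability of $E_j$. ■

**Lemma 12:** Let $k,h,m$ be positive integers and $\delta>0$, with $k(h+2)\le V$ and

$$100\le m\le\min\{(1+B/h)^{h/10},\,1/(4k\delta)\}.\tag{11}$$

Then the conclusion of Lemma 11 holds with the inequality

$$A(\hat f)-\inf_{\mathcal F}A\ge\frac{\delta\ln m}2\sum_{j=1}^k\mathbb I[E_j]-6k\delta.$$

*Proof:* Put $y=\frac1{10}\ln(1+B/h)$. By comparison of volumes, the unit ball of $\mathbb R^h$ contains at least $e^{hy}\ge m$ points at mutual distances at least $e^{-y}$. Lifting them to a hemisphere gives unit vectors $v_1,\ldots,v_m\in\mathbb R^{h+1}$ with the same property. Let $u_l=(v_l,1)$ and $\theta_l=\frac B4(-v_l,1)$. Then

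$$\theta_l^Tu_{l'}=\frac B8|v_l-v_{l'}|^2\in[0,B/2].$$

This is zero for $l=l'$. Otherwise it is at least $Be^{-2y}/8\ge hy\ge\ln m$, because $B/h=e^{10y}-1\ge8ye^{2y}$.

Place copies $u_{j,l}$ of these points in $k$ orthogonal subspaces, and draw $l_1,\ldots,l_k$ independently and uniformly from $\{1,\ldots,m\}$. Give probability $\delta$ to each $(u_{j,l},1)$ and to each $(u_{j,l_j},-1)$. The remaining probability, which is at least $1/2$, goes to $(0,0)$.

Tied pairs cost the same for all rules. Under the parameter $(\theta_{l_1},\ldots,\theta_{l_k})$, pairs of the origin with a point $u_{j,l}$, $l\ne l_j$, contribute at most $2km\delta\,\psi(\ln m)\le2k\delta$. The other untied pairs have total probability at most $4.5k\delta$ and loss at most $\ln2$. So untied pairs contribute at most $6k\delta$ to the risk of this rule.

For $\hat f$, put $t_{j,l}=\hat f(u_{j,l},0)$. Untied pairs contribute at least $\delta\sum_jH_j$, where

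$$H_j=\sum_l\psi(t_{j,l})+\psi(-t_{j,l_j}).$$

Let $E_j=\{H_j\ge\frac12\ln m\}$. If $t_{j,l}\le\frac12\ln m$ for at least half of the indices $l$, then $H_j\ge\sqrt m/4\ge\frac12\ln m$. Otherwise $E_j$ occurs for at least half of the values of $l_j$.

With probability $(1-\delta)^n\ge e^{-2n\delta}$, the sample has no label $-1$ in the $j$-th subspace. Given such a sample, $l_j$ is still uniform. Hence $E_j$ has probability at least $e^{-2n\delta}/2$. ■

## VI. Conclusions: final results and examples

The local and the global terms can now be put together. The function $R$ was defined in (1).

**Theorem 13:** Let $\mathcal F$ be a convex family of dimension at most $V$ with values in $I=[-B,B]$, and let $\psi$ be convex and $\eta$-mixable on $I$. Put $b=\eta LB$, or $b=\infty$ if $B=\infty$. For $x\ge1$ with $V+x\le n/2$ there is an estimator $\hat f$ such that, for every distribution, with probability at least $1-e^{-x}$

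$$A(\hat f)\le\inf_{f\in\mathcal F}A(f)+\frac C\eta\,R(b).$$

*Proof:* Normalize the loss as in Section II, so that $\eta=1$ and $b=LB$. If $n<32V$, the zero rule suffices by (2). Otherwise put $N=\lfloor n/8\rfloor\ge n/16\ge2V$. There are at least $4N$ observations. One may assume that the infimum is finite and fix $f$ with $A(f)\le\inf_{\mathcal F}A+1/n$. The preceding results are applied to disjoint parts of the data, with $x+2\le3x$ in place of $x$. The total probability of failure is at most $5e^{-x-2}\le e^{-x}$.

Suppose first that $1+b\le n/V$. In the supremum norm, $\mathcal F$ lies in a ball of radius $2B$ of its affine hull. For $a>0$, a maximal $a/(2L)$-separated subset of $\mathcal F$ has at most $(1+8b/a)^V$ elements, by comparison of volumes. So $\mathcal F$ is covered by this many convex subsets, on each of which $|\ell_g-\ell_{g'}|\le a$.

Take $a=1$ and apply Theorem 8 to every cell, using the same $2N$ observations. Its guarantee is needed only for one cell containing $f$. This gives $M\le(1+8b)^V$ forecasts, one of which has risk at most $A(f)+C(V+x)/n$.

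If $\ln(n/x)\le V\ln(1+b/V)$, then Theorem 9(a) with $\delta=x/n$ gives the claim. Otherwise Theorem 9(b) is used, with the following groups. For $b\le V$ there is one group, and $a=2b$. For $b>V$, take the cover at the scale $V$ and assign each cell to a member of this cover that it meets. This gives $m\le(1+8b/V)^V$ groups, with $a=V+2$. In both cases

$$a+\ln m\le CV\ln(1+b/V),$$

and the claim follows.

Suppose now that $1+b>n/V$. Use Lemma 10 with $\varepsilon=(V+x)/n$, and then Theorem 9(a) with $\delta=x/n$. The excess risk is at most

$$\frac Cn\Big[V+x+V\ln\frac nV+x\ln\frac nx\Big].$$

If $x\ge V$, then $\ln(n/x)\le\ln(1+b)\le V\ln(1+b/V)$. If $x<V$, then $x\ln(n/x)\le V+V\ln(n/V)$. In either case the bound is at most $CR(b)$. ■

**Corollary 14:** Under the assumptions of [2, Theorem 12], with the euclidean exponent $V$ and the constant $\kappa$ of Lemma 2, for each $x\ge1$ there is an estimator such that with probability at least $1-e^{-x}$

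$$A(\hat f)-\inf_{\mathcal F}A\le C\,\frac{L^2}\kappa\,\frac{V+x}n.$$

*Proof:* By Lemma 2 one can take $\eta=\kappa/L^2$, and then $b\le1/4$. If $V+x>n/2$, the zero rule suffices. ■

Corollary 14 uses a value of $\eta$ that may be far from the best one. For the logistic loss $L^2/\kappa$ is of the order $e^B$, whereas Theorem 13 with $\eta=L=1$ gives $CR(B)$. The latter bound cannot be improved.

**Theorem 15:** Let $\psi(t)=\ln(1+e^{-t})$, $1\le B<\infty$, $V\ge3$, $x\ge3$ and $V+x\le n/2$. There is a linear family in $\mathbb R^V$, bounded by $B$, with the following property. For every estimator $\hat f$ there is a distribution under which, with probability greater than $e^{-x}$,

$$A(\hat f)-\inf_{\mathcal F}A\ge c\,R(B).$$

*Proof:* Two choices of parameters are considered:

$$(k,h,\delta)=\Big(\lfloor V/3\rfloor,\,1,\,\frac1{4n}\Big)\qquad\text{and}\qquad(k,h,\delta)=\Big(1,\,V-2,\,\frac x{4n}\Big).$$

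In both, $k\delta\le1/8$, and at least $k/20$ of the events $E_j$ occur with probability greater than $e^{-x}$. Indeed, for the first choice the expected fraction of these events is at least $e^{-1/2}/4>0.15$, so this probability is at least $0.1>e^{-3}$. For the second choice it is at least $e^{-x/2}/4>e^{-x}$.

Let $m\ge1$ be the integer part of the right side of (11). If $\ln m\ge480$, Lemma 12 gives excess risk at least $k\delta\ln m/80$. Otherwise Lemma 11 gives $k\delta/400$. So the excess risk is at least $ck\delta(1+\ln m)$ with probability greater than $e^{-x}$, and this remains true for some fixed distribution. For the two choices the bound is at least

$$\frac{cV}n\Big[1+\min\Big\{\ln(1+B),\ln\frac nV\Big\}\Big]\quad\text{and}\quad\frac{cx}n\Big[1+\min\Big\{V\ln\Big(1+\frac BV\Big),\ln\frac nx\Big\}\Big].$$

The larger of them is at least $cR(B)/2$. ■

**Remark 16:** The rescaled loss $\eta^{-1}\ln(1+e^{-\eta Lt})$ shows that Theorem 13 is optimal as a function of $\eta,L,B,V,n,x$ whenever $b\ge1$ and $V,x\ge3$. Optimality for every individual loss is not claimed. For the logistic loss, the smallest $D$ for which a bound $D(V+x)/n$ holds for all $n$ and $x$ is of the order $V\ln(1+B/V)$. At a fixed confidence level, $D$ of the order $\ln(1+B)$ is enough.

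The two applications considered in [2] are now revisited.

**Example 17:** Consider the logistic loss and the linear rules $\theta^T(u-u')$ on the euclidean balls $|u|\le1/2$, $|\theta|\le B$ in $\mathbb R^V$. Theorem 13 gives $CR(B)$. If $B\ge V$, Theorem 15 holds for this particular family. To see it, use $B/\sqrt V$ in place of $B$ for the first choice of parameters, which changes $\ln(1+B)$ by a factor of at most two. All constructions then satisfy $|\theta||u|\le B/2$ and fit into the balls after rescaling. Some restriction on $B$ is to be expected here, because for $B\le\sqrt V$ the bound of [9] is of the order $V/n$ in expectation.

**Example 18:** In boosting with base rules $r_1,\ldots,r_V$ taking values in $[-1,1]$, one considers

$$\mathcal F=\Big\{\sum_jw_jr_j:\ \sum_j|w_j|\le B\Big\}.$$

The total weight $B$ usually grows with the number of iterations. For the logistic loss and $B=\ln n$, bounds containing $e^B/n$ do not tend to zero, and those of [7], [8] are of the order $V\ln n/n$. At a fixed confidence level, Theorem 13 gives the order $V\ln\ln n/n$.
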